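# The Filter Order Determines the Cost of Exact Blind Centrality Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind centrality ranking orders the nodes of a hidden graph by eigenvector centrality, using signals produced by passing white noise through an unknown graph filter. Existing guarantees depend on the differences between the centralities, which are themselves unknown. We ask how many signals suffice to obtain the exact ranking of every unweighted graph on at most $n$ nodes. For filters of order $T$ with non-negative coefficients, the answer is $n^{\Theta(\min\{T,n\}^2)}$. The upper bound is attained by rescaling the sample covariance and rounding it to an integer matrix, which returns the centrality vector with no error. The lower bound holds for every estimator, even if the filter is known, the graph is known up to isomorphism, and only one most central node is requested. We also show that the standard estimator, the leading sample eigenvector, can need $n^{\Omega(n^2)}$ signals for a first-order filter, where rounding needs polynomially many.

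## I. Introduction

Eigenvector centrality is usually computed from the edges of a network. Roddenberry and Segarra [1] showed that the ranking it induces can also be inferred when the edges are hidden. If the observed signals are filtered white noise, their covariance has the centrality vector $u$ as its leading eigenvector. Sorting the leading eigenvector of the sample covariance then orders nodes $i,j$ correctly once the number of samples exceeds a multiple of $(u_i-u_j)^{-2}$.

This guarantee does not tell an observer when to stop sampling. Suppose that one records opinions in a population of known size and wants to name its most influential member. The two leading candidates may be nearly tied, and with arbitrary edge weights they can be arbitrarily close. The graphs in [1] are unweighted, however, so there are finitely many possibilities and some finite number of samples must suffice. This raises the question studied here: *How many signals are needed to rank the nodes of every unweighted graph exactly, and what controls that number?*

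One might expect the answer to be set by the smallest possible difference between centralities. We show that it is set by the order of the filter, a parameter that does not appear in the guarantees of [1]. Its logarithm grows quadratically with the order, until the order is comparable to the number of nodes.

### A. Related literature

The closest work is [1], whose model we adopt. Extensions treat filters that are not low-pass [2] and colored or low-rank excitation [3], [4]. These works give approximation guarantees, which determine a ranking only when the centralities are sufficiently separated. Shen and Kolaczyk [5] study recovery of the most central nodes when a noisy copy of the graph is observed. We know of no earlier sample bound for exact blind ranking over all unweighted graphs, and no matching lower bound.

Topology inference from spectral templates [6] uses the same signal model but seeks the graph itself. The graph need not be identifiable in our setting (Remark 2), and our algorithm does not estimate it.

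Peserico and Pretto [7] bound the number of iterations that HITS needs to converge in rank on a known graph. Abrams, Landau, Pommersheim and Srivastava [8] construct non-symmetric integer matrices with extremely close eigenvalues, building on Mignotte's polynomials [9]. From this line of work we borrow the idea of evaluating a multiple zero at a very accurate approximation to it, and the doubling device of [8] for removing edge weights. Our construction must meet different demands. It concerns two entries of the Perron vector of an undirected graph, and their difference must be hidden by a filter of low order with non-negative coefficients. The use of simultaneous Diophantine approximation to replace real data by integer data goes back to Frank and Tardos [10].

### B. Contributions and outline

The paper makes three contributions.

1. We give an algorithm that recovers $u$ exactly, including all ties, from $n^{O(\min\{T,n\}^2)}$ signals.
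2. We prove a matching lower bound for every $T$. Along the way, we show that the least nonzero difference between two centralities is $n^{-\Theta(n^2)}$.
3. We show that the algorithms of [1] can need $n^{\Omega(n^2)}$ signals already for $T=1$.

Section II collects notation, and Section III states the problem and the main theorem. Section IV proves the upper bound and Section V the lower bounds. Section VI discusses what remains open.

## II. Preliminaries

### A. General notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the Euclidean or operator norm, the Frobenius norm, and the largest absolute entry. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $e_i$ is a standard basis vector. The *eigengap* of a symmetric matrix is the difference between its two largest eigenvalues.

### B. Graphs, centrality and filters

Graphs are finite, simple and undirected unless weights or signs are specified. If $A$ is the adjacency matrix of a connected graph, its largest eigenvalue $\lambda_1$ is simple and has a positive unit eigenvector $u$, the *eigenvector centrality*. The *ranking* is the weak ordering of the nodes by the entries of $u$. A *filter of order $T$* is a real polynomial $H$ of degree at most $T$.

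### C. Distinguishing two covariances

Our lower bounds use the standard two-point method [11].

**Lemma 1.** *Let $\Sigma,\Sigma'\succeq\beta I$ with $\beta>0$. The total variation distance between $m$ independent samples from $\mathcal N(0,\Sigma)$ and from $\mathcal N(0,\Sigma')$ is at most $\sqrt m\,\|\Sigma-\Sigma'\|_F/(2\beta)$.*

*Proof.* With $\Delta=\Sigma-\Sigma'$, the two Kullback–Leibler divergences for one sample add up to $\frac12\operatorname{tr}(\Sigma'^{-1}\Delta\Sigma^{-1}\Delta)\le\|\Delta\|_F^2/(2\beta^2)$. Apply Pinsker's inequality to the product measures. ∎

If two models have no correct answer in common, and an estimator succeeds with probability at least $3/4$ under both, then this distance is at least $1/2$.

## III. Problem Setting

### A. System model

We observe
$$y^{(\ell)}=H(A)\,\xi^{(\ell)},\qquad \ell=1,\dots,m,$$
where the inputs $\xi^{(\ell)}$ are independent standard Gaussian vectors. The covariance is $C=H(A)^2$, and the sample covariance is $\widehat C=\frac1m\sum_\ell y^{(\ell)}(y^{(\ell)})^\top$.

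**Assumption 1.** The graph is connected and has at most $n$ nodes. The filter has order $T\ge1$ and non-negative coefficients.

**Assumption 2.** $C\ne0$, and the eigengap of $C$ is at least $\rho\|C\|_2$, where $1/n\le\rho\le1/5$.

Let $\mathcal M(n,T,\rho)$ be the set of pairs $(A,H)$ satisfying both assumptions. Since $|H(x)|\le H(\lambda_1)$ for $|x|\le\lambda_1$, the leading eigenvector of $C$ is $u$. Some condition like Assumption 2 is necessary, because a constant filter reveals nothing about the graph.

**Remark 1 (Relaxing the assumptions).** The upper bound uses non-negativity only to ensure that $u$ is the leading eigenvector of $C$. It holds for any white input with $\mathbb E\|\xi\|_2^4\le3n^2$. The lower bounds extend to bounded inputs, as assumed in [1]. To see this, condition the Gaussian input on $\|\xi\|_2\le n^2$ and rescale it to be white. Apart from the common scale factor, this changes the law of the data by at most $me^{-\Omega(n^4)}$ in total variation.

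### B. Exact ranking

**Problem 1.** Given $n$, $T$ and the $m$ signals, output the ranking of the nodes, including all ties.

Let $m_{\rm rank}(n,T,\rho)$ be the least $m$ for which some estimator solves Problem 1 with probability at least $3/4$ on every model in $\mathcal M(n,T,\rho)$. Define $m_{\rm top}(n,T,\rho)$ in the same way for the easier task of naming one node of maximum centrality.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, $T\ge1$ and $1/n\le\rho\le1/5$,*
$$n^{c\min\{T,n\}^2}\le m_{\rm top}(n,T,\rho)\le m_{\rm rank}(n,T,\rho)\le n^{34\min\{T,n\}^2}.$$

The two outer inequalities follow from Theorems 2 and 3 below.

## IV. Warm-up: Ranking by Rounding

The covariance is a real combination of a few integer matrices, namely powers of $A$. Some moderate multiple of it is therefore close to an integer matrix. Algorithm 1 searches for such a multiple. Put
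$$d=\min\{2T+1,n\},\qquad Q_d=n(8n^d)^d .$$

> **Algorithm 1: Blind ranking by rounding**
> 1. Compute $\widehat S=\widehat C/\|\widehat C\|_2$.
> 2. Find the first $Q\in\{n,2n,\dots,Q_d\}$ such that every entry of $Q\widehat S$ is within $1/(4n)$ of an integer. If there is none, report failure.
> 3. Let $M$ be $Q\widehat S$ with its entries rounded to the nearest integers.
> 4. Output the leading unit eigenvector of $M$, signed to have non-negative sum, and its ranking.

### A. Sampling requirements

**Theorem 2.** *Let $n\ge2$ and $0<\eta<1$. For every model in $\mathcal M(n,T,\rho)$, if*
$$m\ge768\,\eta^{-1}n^4Q_d^2,$$
*then Algorithm 1 outputs exactly $u$ with probability at least $1-\eta$.*

*Proof.* We first show that any sufficiently accurate rounding has the right eigenvector.

**Lemma 2 (Rounding).** *Let $X$ be symmetric and commute with $A$, with leading eigenvector $u$ and eigengap at least $1$. If $M$ is a symmetric integer matrix with $\|M-X\|_{\max}\le3/(8n)$, then the largest eigenvalue of $M$ is simple and has eigenvector $u$.*

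Write $E=M-X$. The integer matrix $MA-AM$ equals $EA-AE$, whose entries have modulus at most $3/4$. It is therefore zero. Since $\lambda_1$ is simple, $u$ is an eigenvector of $M$. Moreover $\|E\|_2\le3/8$, so the eigenvalue of $M$ at $u$ exceeds its eigenvalues on $u^\perp$ by at least $1/4$. This proves Lemma 2.

Next we show that an accurate rounding exists.

**Lemma 3 (Scaling).** *If $S=\sum_{l<d}\alpha_lA^l$ with real $\alpha_l$, then there are $Q\in\{n,2n,\dots,Q_d\}$ and a symmetric integer matrix $M$ with $\|M-QS\|_{\max}\le1/(8n)$.*

Put $L=8n^d$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le b\le L^d$ such that each of the $d$ numbers $bn\alpha_l$ is within $1/L$ of an integer $m_l$. Take $Q=bn$ and $M=\sum_{l<d}m_lA^l$. The claim follows from
$$\sum_{l<d}\|A^l\|_{\max}\le1+(1+n+\dots+n^{d-2})\le n^{d-1}.$$

Now let $S=C/\|C\|_2$. By the Cayley–Hamilton theorem, $S$ has the form required by Lemma 3. We also have
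$$\|\widehat S-S\|_{\max}\le\frac{2\|\widehat C-C\|_F}{\|C\|_2},\qquad \mathbb E\|\widehat C-C\|_F^2\le\frac{\mathbb E\|y\|_2^4}{m}\le\frac{3n^2\|C\|_2^2}{m}.$$
By Markov's inequality, $\|\widehat S-S\|_{\max}\le1/(8nQ_d)$ with probability at least $1-\eta$.

On this event, the multiplier from Lemma 3 passes the test in step 2, so the search succeeds. Whichever $Q$ it selects satisfies
$$\|M-QS\|_{\max}\le\frac1{4n}+\frac1{8n}=\frac3{8n}.$$
The eigengap of $QS$ is at least $n\rho\ge1$, so Lemma 2 applies. ∎

For $\eta=1/4$ and $n\ge8$, the requirement is at most $n^{2d^2+2d+10}$. Since $d\le3\min\{T,n\}$, this gives the upper bound in Theorem 1.

**Remark 2 (The graph is not recovered).** Let $A$ be the 5-cycle and $A'$ its complement. Then $A^2=2I+A'$, so the models $(A,x^2)$ and $(A',2+x)$ produce identically distributed signals. The centrality can thus be recovered exactly even when the edges cannot be identified.

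### B. Separation of centralities

The same lemmas limit how close two centralities can be.

**Corollary 1.** *In a connected graph on at most $n$ nodes, $u_i\ne u_j$ implies $|u_i-u_j|>1/(2Q_n)=\frac12\,8^{-n}n^{-n^2-1}$.*

*Proof.* The matrix $S=uu^\top$ is a polynomial in $A$ of degree less than $n$. Take $Q$ and $M$ from Lemma 3 with $d=n$. By Lemma 2, $Mu=\mu u$ with $\mu>0$. If $|u_i-u_j|\le1/(2Q_n)$, then rows $i$ and $j$ of $M$ differ entrywise by at most $\frac12+\frac1{4n}<1$. These rows are then equal, so $u_i=u_j$. ∎

Consequently, computing the eigenvector in step 4 to $O(n^2\log n)$ bits decides every comparison and every tie. The search in step 2 has fewer than $m$ iterations. Algorithm 1 therefore runs in time polynomial in the size of its input, and hence polynomial in $n$ for fixed $T$.

## V. The Limits of Exact Ranking

The exponent $T^2$ might appear to be a loss incurred by Dirichlet's theorem. We now show that it is unavoidable.

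The construction multiplies two effects. A path of length $k$ places the leading eigenvalue of a weighted graph within $w^{-k}$ of an integer, where $w$ is a large parameter. A chain of $k$ stages follows, each of which transmits nothing at that integer. The amplitude at the end of the chain is then at most $w^{-k^2}$, and we make it the difference between the two largest centralities. We also arrange that almost all eigenvalues involved are negative, so that a filter with non-negative coefficients can hide them.

Throughout this section, $w$ is a sufficiently large power of two and $1\le k\le2^{-18}w^4$. All $o(1)$ terms tend to zero as $w\to\infty$, uniformly in $k$.

### A. A graph with a near tie

**Proposition 1.** *There is a connected graph on at most $2w^4$ nodes, with four distinguished nodes $i,i',j,j'$, that has the following properties. Write*
$$z=\tfrac12(e_i+e_{i'}-e_j-e_{j'}),\qquad z'=\tfrac12(e_i-e_{i'}-e_j+e_{j'}).$$

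- *(a) $u_i=u_{i'}>u_j=u_{j'}>u_l$ for every other node $l$, and $z^\top u=u_i-u_j\le w^{-k^2}$.*
- *(b) Every eigenvalue of $A$ other than $\lambda_1$ has modulus at most $3\lambda_1/4$.*
- *(c) The vectors $u$ and $z$ lie in an $A$-invariant subspace $\mathcal U$ of dimension $5k+4$. The eigenvalues on $\mathcal U$ are $\lambda_1$, a number $\theta$ with $|\theta|\le5\sqrt w$, and numbers $-\mu_1,\dots,-\mu_{5k+2}\le-w$.*
- *(d) $Az'=0$.*

*Proof.* Set
$$\lambda_0=w^2-5w,\qquad D=\frac{w^2}2-5w,\qquad N=w^4-5w^3-6w.$$

**Step 1: a signed template.** Let $\Gamma$ have the $5k+1$ nodes $t_1,\dots,t_k$, $a_0,\dots,a_k$, and $p_l,q_l,r_l$ for $1\le l\le k$. Its edges are:

- the positive path $t_1t_2\cdots t_ka_0$;
- for each $l$, the positive edges $a_{l-1}p_l$, $p_la_l$, $a_{l-1}q_l$ and $q_lr_l$;
- for each $l$, the negative edge $q_la_l$.

Call the nodes $t_l$ and $q_l$ *marked*. Let $Z$ be the signed adjacency matrix, let $\Lambda$ be the diagonal indicator of the marked nodes, and put
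$$B=wZ-5wI-\Lambda.$$
The maximum degree of $\Gamma$ is at most $4$, so the eigenvalues of $B$ lie in $[-9w-1,-w]$.

**Lemma 4 (Realization).** *There is a $D$-regular graph on $N$ nodes, with adjacency matrix $A_0$, and there are orthogonal vectors $\phi_a\in\{0,\pm1\}^N$ indexed by the nodes of $\Gamma$, such that*
$$A_0\phi_a=\sum_bB_{ba}\phi_b .$$
*Each $\phi_a$ has exactly $6w$ entries equal to $1$ and $6w$ equal to $-1$. The supports of $\phi_{t_1}$ and $\phi_{a_k}$ are disjoint.*

The proof is in Appendix A.

**Step 2: two hubs.** Add two nonadjacent nodes $h_+,h_-$, joined to the $N$ nodes with weights
$$\tfrac12(\mathbf 1+\phi_{t_1}\pm\phi_{a_k})\in\{0,\tfrac12,1\}^N .$$
Call the resulting weighted adjacency matrix $\widetilde A$. Only $12w$ of the $N$ nodes have weight zero to $h_+$, and each of these has $D>12w$ neighbors among the $N$ nodes. The weighted graph is therefore connected.

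Extend $\mathbf 1\in\mathbb R^N$ and the $\phi_a$ by zero on the hubs, and define the orthonormal vectors
$$\sigma=\frac{e_{h_+}+e_{h_-}}{\sqrt2},\quad \zeta=\frac{e_{h_+}-e_{h_-}}{\sqrt2},\quad b_0=\frac{\mathbf 1}{\sqrt N},\quad f_a=\frac{\phi_a}{\sqrt{12w}} .$$
Direct computation gives
$$\begin{aligned}
\widetilde A\sigma&=\sqrt{N/2}\,b_0+\sqrt{6w}\,f_{t_1}, &\qquad \widetilde Ab_0&=Db_0+\sqrt{N/2}\,\sigma,\\
\widetilde A\zeta&=\sqrt{6w}\,f_{a_k}, & \widetilde Af_a&=\sum_bB_{ba}f_b+\sqrt{6w}\,(\delta_{a,t_1}\sigma+\delta_{a,a_k}\zeta).
\end{aligned}\tag{1}$$
Their span $\mathcal W$ is thus invariant and has dimension $5k+4$. On $\mathcal W^\perp$, the matrix $\widetilde A$ acts as $A_0$ and has norm at most $D$.

**Step 3: the coarse spectrum.** By (1), the restriction to $\mathcal W$ is
$$\begin{pmatrix}0&\sqrt{N/2}\\\sqrt{N/2}&D\end{pmatrix}\oplus B\oplus(0)$$
plus a perturbation of norm $\sqrt{6w}$. The first block has eigenvalues $(1+o(1))w^2$ and $-(\frac12+o(1))w^2$. By Weyl's inequality, the spectrum on $\mathcal W$ consists of:

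- one eigenvalue $\widetilde\lambda=(1+o(1))w^2$;
- one eigenvalue of modulus at most $\sqrt{6w}$;
- $5k+2$ eigenvalues in $[-(\frac12+o(1))w^2,\,-w/2]$.

Hence $\widetilde\lambda$ is the largest eigenvalue of $\widetilde A$, and its positive unit eigenvector $v$ lies in $\mathcal W$.

**Step 4: $\widetilde\lambda$ is almost an integer.** Let $B^+$ be the principal submatrix of (1) on the vectors $f_a$ and $\zeta$. Since $B^+\preceq\sqrt{6w}\,I$,
$$\lambda I-B^+\succeq\frac{w^2}2I\qquad\text{for all }\lambda\ge\lambda_0. \tag{2}$$
Put $g(\lambda)=[(\lambda I-B^+)^{-1}]_{t_1t_1}$. Taking the Schur complement onto $\sigma$ shows that any zero $\lambda\ge\lambda_0$ of
$$F(\lambda)=\lambda-\frac N{2(\lambda-D)}-6w\,g(\lambda)$$
is an eigenvalue of $\widetilde A$, and so equals $\widetilde\lambda$. We have $F'\ge1$ on $[\lambda_0,\infty)$. The choice of $N$ and $D$ gives
$$F(\lambda_0)=\frac6w\bigl(1-w^2g(\lambda_0)\bigr).$$

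Write $t_{k+1}=a_0$. Delete $t_1,\dots,t_{l-1}$ from $\lambda_0I-B^+$, invert, and let $s_l$ be $w^2$ times the diagonal entry at $t_l$. Thus $s_1=w^2g(\lambda_0)$. For $l\le k$, the diagonal entry of $\lambda_0I-B^+$ at $t_l$ is $w^2+1$, so
$$s_l=\frac{w^2}{w^2+1-s_{l+1}},\qquad\text{that is,}\qquad s_l-1=\frac{s_{l+1}-1}{w^2+1-s_{l+1}}.$$
The diagonal entry at $a_0$ is $w^2$, and $a_0$ has neighbors that were not deleted. Positive definiteness therefore gives $s_{k+1}>1$, while (2) gives $s_{k+1}\le2$. By induction, $0<s_1-1\le(w^2-1)^{-k}$. Hence $-w^{-k}\le F(\lambda_0)<0$, and
$$\widetilde\lambda=\lambda_0+\varepsilon,\qquad 0<\varepsilon\le w^{-k}. \tag{3}$$

**Step 5: the amplitude at the end of the chain.** Let $v_\sigma>0$, $v_{b_0}$ and $v_\zeta$ denote coordinates of $v$, and let $v^+$ collect its coordinates on the $f_a$ and $\zeta$. By (1),
$$v^+=\sqrt{6w}\,v_\sigma\,(\widetilde\lambda I-B^+)^{-1}e_{t_1}. \tag{4}$$

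We eliminate all $p_l,q_l,r_l$ from $\widetilde\lambda I-B^+$. With $x=w^2+\varepsilon$, the block on $p_l$ is $x$, and the block on $(q_l,r_l)$ is
$$\begin{pmatrix}x+1&-w\\-w&x\end{pmatrix}.$$
The $(q_l,q_l)$ entry of its inverse is $x/(x^2+\varepsilon)$. The two routes from $a_{l-1}$ to $a_l$ have opposite signs. The Schur complement $Y$ therefore has entry $-\tau$ between these nodes, where
$$\tau=w^2\Bigl(\frac1x-\frac x{x^2+\varepsilon}\Bigr)=\frac{w^2\varepsilon}{x(x^2+\varepsilon)}\in(0,\varepsilon).$$

In the order $t_1,\dots,t_k,a_0,\dots,a_k,\zeta$, the matrix $Y$ is tridiagonal. Its subdiagonal consists of $k$ entries $-w$, then $k$ entries $-\tau$, and finally $-\sqrt{6w}$. Since $Y^{-1}$ is a principal submatrix of $(\widetilde\lambda I-B^+)^{-1}$, (2) gives $Y\succeq(w^2/2)I$. The cofactor formula for the corner entry of $Y^{-1}$, with (3) and (4), yields
$$0<v_\zeta=\frac{6w\,v_\sigma\,w^k\tau^k}{\det Y}\le\frac{6w^{k+1}\varepsilon^k}{(w^2/2)^{2k+2}}\le w^{-k^2}. \tag{5}$$

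By (2) and (4), $\|v^+\|_2=o(1)$. Also $v_{b_0}=\sqrt{N/2}\,v_\sigma/(\widetilde\lambda-D)\le\sqrt2\,v_\sigma$. Hence $v_\sigma^2\ge\frac13-o(1)$, and both hub entries of $v$ are at least $1/\sqrt6-o(1)$. Every other entry is at most $N^{-1/2}+\|v^+\|_2=o(1)$.

**Step 6: removing the weights.** Replace each node by two copies. Replace each edge of weight $1$ by a complete bipartite graph, and each edge of weight $\frac12$ by two edges joining corresponding copies. The result is a simple graph on $2N+4\le2w^4$ nodes. It is connected because the weighted graph is connected and has an edge of weight $1$.

If $K$ is the indicator matrix of the edges of weight $\frac12$, the new adjacency matrix is
$$A=\widetilde A\otimes J_2+K\otimes(I_2-\tfrac12J_2),$$
which is orthogonally similar to $2\widetilde A\oplus K$. The edges of $K$ form a complete bipartite graph between the hubs and at most $N$ nodes. Thus $K\zeta=0$ and $\|K\|_2\le\sqrt{2N}\le\sqrt2\,w^2$.

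It follows that $\lambda_1=2\widetilde\lambda=(2+o(1))w^2$ and $u=v\otimes(1,1)/\sqrt2$. Property (b) follows from Steps 2 and 3 and from $1/\sqrt2<3/4$. Let $i,i'$ be the copies of $h_+$, and $j,j'$ those of $h_-$. Then $u_i-u_j=v_\zeta$, so (a) follows from Step 5. Property (c) holds with $\mathcal U=\mathcal W\otimes(1,1)$, and (d) follows from $K\zeta=0$. ∎

For a given large $n$, we take $w$ to be the largest power of two with $2w^4\le n$. Then
$$w^4>n/32,\qquad w\ge n^{1/5}. \tag{6}$$
Taking $k=\lfloor2^{-18}w^4\rfloor$ and combining Proposition 1 with Corollary 1 gives the following.

**Corollary 2.** *Over connected graphs on at most $n$ nodes, the least nonzero difference between two eigenvector centralities is $n^{-\Theta(n^2)}$. This order is attained by the two largest values of the centrality.*

### B. A lower bound for every estimator

A near tie does not by itself make ranking hard, as Theorem 2 shows. We also need a filter that conceals every other difference between the competing nodes.

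**Theorem 3.** *There is an absolute $c>0$ such that the following holds for all large $n$ and all $T\ge1$. The class $\mathcal M(n,T,1/5)$ contains two models, with the same filter and isomorphic graphs, such that naming a most central node with probability at least $3/4$ under both requires $m\ge n^{c\min\{T,n\}^2}$.*

*Proof.* Suppose first that $T\ge72$. Choose $w$ as in (6), and set
$$k=\bigl\lfloor\min\{T/72,\,2^{-18}w^4\}\bigr\rfloor\ge2^{-24}\min\{T,n\}.$$
Take the graph of Proposition 1.

**Lemma 5 (Concealing filter).** *There is a filter $H$ of order $72k$ with non-negative coefficients such that $H(\lambda_1)=2$, $|H(x)-1|\le0.08$ for $|x|\le3\lambda_1/4$, and $H$ takes one common value $h$ at $\theta,-\mu_1,\dots,-\mu_{5k+2}$.*

To prove the lemma, write $\prod_l(s+\mu_l^9)=\sum_r\beta_rs^r$ and put
$$\Psi(s)=(s-\theta^9)\prod_l(s+\mu_l^9).$$
The ratio $\beta_r/\beta_0$ is the $r$th elementary symmetric function of the numbers $\mu_l^{-9}$. Hence $\beta_r\le\beta_{r-1}\sum_l\mu_l^{-9}$. By Proposition 1(c) and $k\le w^4$,
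$$|\theta|^9\sum_l\mu_l^{-9}\le5^9(5k+2)\,w^{-9/2}\le1 .$$
So each nonconstant coefficient $\beta_{r-1}-\theta^9\beta_r$ of $\Psi$ is non-negative. Define
$$H(x)=1+\frac{\Psi(x^9)-\Psi(0)}{\Psi(\lambda_1^9)-\Psi(0)} .$$
Its degree is $9(5k+3)\le72k$. The fraction is a convex combination of the powers $(x/\lambda_1)^{9r}$ with $r\ge1$, and $(3/4)^9<0.08$. Finally, $\Psi(x^9)$ vanishes at $\theta$ and at each $-\mu_l$. This proves Lemma 5.

By Proposition 1(b), the covariance $C=H(A)^2$ has leading eigenvalue $4$ and all other eigenvalues in $[0.8,1.2]$. Thus $(A,H)\in\mathcal M(n,T,1/5)$.

Let $P$ be the permutation that exchanges $i$ with $j$ and $i'$ with $j'$. The second model is $(PAP,H)$, with covariance $C'=PCP$. The most central nodes are $i,i'$ in the first model and $j,j'$ in the second.

Put $R=I-2zz^\top$. Then $P=R(I-2z'z'^\top)$, and the second factor commutes with $C$ by Proposition 1(d). Hence $C'=RCR$. The reflection $R$ preserves $\mathcal U$ and is the identity on $\mathcal U^\perp$. On $\mathcal U$, Lemma 5 gives $C=h^2I+(4-h^2)uu^\top$. Therefore
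$$C'-C=(4-h^2)\bigl[(Ru)(Ru)^\top-uu^\top\bigr],$$
and
$$\|C'-C\|_F\le8\|Ru-u\|_2=16\,z^\top u\le16w^{-k^2}.$$
By Lemma 1, the total variation distance between the two data sets is at most $10\sqrt m\,w^{-k^2}$. Success under both models requires
$$m\ge w^{2k^2}/400\ge w^{k^2}\ge n^{k^2/5}.$$

For $T<72$, it suffices to show that $m\ge n$ is necessary with a first-order filter. Let $\nu\in\{n-1,n\}$ be even. Obtain $A$ from the complete graph on $\nu$ nodes by deleting the matching $\{3,4\},\{5,6\},\dots,\{\nu-1,\nu\}$. Obtain $A'$ in the same way with $\{1,2\}$ in place of $\{3,4\}$. The eigenvector equation shows that the most central nodes are the two unmatched ones, so the models share no correct answer.

Both graphs have leading eigenvalue in $[\nu-2,\nu-1]$ and all other eigenvalues in $[-2,0]$. With $H(x)=1+x/\nu$, both covariances have leading eigenvalue at least $3$ and all others in $[\frac12,1]$. Also $\|A-A'\|_F=2$, so $\|C-C'\|_F\le8/\nu$. Lemma 1 gives $m\ge\nu^2/256\ge n$. ∎

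Since $\mathcal M(n,T,1/5)\subseteq\mathcal M(n,T,\rho)$, this completes the proof of Theorem 1. The hard covariances have condition number at most $5$ and a constant relative eigengap, so the difficulty does not come from poor conditioning.

### C. The leading sample eigenvector

Let $\widehat u$ be the leading unit eigenvector of $\widehat C$, signed so that $\mathbf 1^\top\widehat u\ge0$. The first algorithm of [1] sorts $\widehat u$, and the second additionally abstains from some comparisons. Call $\widehat u$ *concordant* if $\widehat u_a>\widehat u_b$ whenever $u_a>u_b$. This is necessary for either algorithm to solve Problem 1, and it asks nothing about ties.

**Theorem 4.** *There is an absolute $c>0$ such that, for all large $n$, some model in $\mathcal M(n,1,1/5)$ satisfies*
$$\Pr(\widehat u\text{ is concordant})\le0.51\qquad\text{for every }m\le n^{cn^2}.$$

*Proof.* Use Proposition 1 with $w$ as in (6) and $k=\lfloor2^{-18}w^4\rfloor$. Let $H(x)=1+x/\lambda_1$. The leading eigenvalue of $C$ is $4$, and the others lie in $[1/16,49/16]$. The model therefore belongs to $\mathcal M(n,1,1/5)$.

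Let $\bar u$ be the normalization of $u-(z^\top u)z$, which averages the four largest entries of $u$. Then $z^\top\bar u=0$ and $\|u-\bar u\|_2\le2w^{-k^2}$. Moreover, $\bar u_a>\bar u_b$ implies $u_a>u_b$.

Suppose that $\widehat u$ is concordant. Then $z^\top\widehat u>0$. With $\nu$ the number of nodes, we also have
$$\nu\,\bar u^\top\widehat u=(\mathbf 1^\top\bar u)(\mathbf 1^\top\widehat u)+\sum_{a<b}(\bar u_a-\bar u_b)(\widehat u_a-\widehat u_b)>0 .$$
Concordance thus implies the event
$$\mathcal E=\{(z^\top\widehat u)(\bar u^\top\widehat u)>0\},$$
which does not depend on the sign of $\widehat u$.

Apply the reflection $\bar R=I-2\bar u\bar u^\top$ to all the signals. This replaces $\widehat u$ by $\pm\bar R\widehat u$ and reverses the sign of the product defining $\mathcal E$. So $\mathcal E$ is disjoint from its reflection. It follows that $2\Pr(\mathcal E)\le1+\delta$, where $\delta$ is the total variation distance between the data under $C$ and under $\bar RC\bar R$.

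The reflection $I-2uu^\top$ commutes with $C$. Hence
$$\|\bar RC\bar R-C\|_F\le2\|C\|_2\cdot2\|\bar u\bar u^\top-uu^\top\|_F\le64w^{-k^2}.$$
Lemma 1 gives $\delta\le512\sqrt m\,w^{-k^2}$, which is at most $0.02$ for $m\le w^{k^2}$. Finally, $w^{k^2}=n^{\Omega(n^2)}$ by (6). ∎

On this same model, Theorem 2 recovers $u$ exactly from $O(n^{24})$ signals.

## VI. Discussion

Exact blind ranking of unweighted graphs takes $n^{\Theta(\min\{T,n\}^2)}$ signals. For each fixed filter order the cost is polynomial, even though centralities can differ by as little as $n^{-\Theta(n^2)}$. The leading sample eigenvector must resolve that difference whatever the filter, whereas rounding exploits the integrality of the graph. On the scale of Theorem 1, the algorithms of [1] can therefore be optimal only when $T=\Omega(n)$.

These are worst-case results. The hard graphs are highly structured and our constants are far from optimized, so the theorems do not predict performance on typical networks of moderate size. The constant in the exponent remains open. It would also be useful to have a form of rounding that tolerates model error. Algorithm 1 needs the covariance to be a polynomial in $A$ to high accuracy, which is a stronger requirement than the spectral method places on the data.

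## Appendix A: Proof of Lemma 4

We represent each template node by rows of a Hadamard matrix. Many rows can share the same vertices, which allows $k$ to be proportional to the size of the graph.

**Producing the diagonal shift.** Let $\Gamma'$ consist of six copies of $\Gamma$, with a negative edge between every two copies of the same node. Its signed adjacency matrix is
$$Z'=Z\otimes I_6-I\otimes(J_6-I_6).$$
It has at most $36k$ nodes and maximum degree at most $9$. Copies of marked nodes are marked.

**Assigning nodes to cells.** Among the $N$ vertices, set aside $w^3/64$ marked cells and $w^3/64$ unmarked cells, all disjoint and of size $2w$. We assign each node $x$ of $\Gamma'$ to a cell $\kappa(x)$ of its own type so that:

1. each cell receives at most $w/32$ nodes;
2. nodes at distance one or two receive different cells;
3. at most one edge of $\Gamma'$ joins any two cells.

We use the greedy argument for harmonious colorings [12]. When placing $x$, we exclude:

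- the full cells, of which there are at most $36k/(w/32)\le w^3/128$;
- the cells containing a node within distance two of $x$, of which there are at most $81$;
- the cells already joined to the cell of a placed neighbor of $x$, of which there are at most $81w/32$.

For large $w$, a cell of the required type remains. The placed neighbors of $x$ occupy distinct cells by condition 2, so all three conditions are preserved.

**Drawing the edges.** A Sylvester Hadamard matrix of order $2w$ has $2w-1$ orthogonal $\pm1$ rows that sum to zero. Give the nodes in each cell distinct such rows. Let $\chi_x\in\mathbb R^N$ be the row of $x$, supported on $\kappa(x)$.

For each edge $xy$ of $\Gamma'$, join $\alpha\in\kappa(x)$ to $\beta\in\kappa(y)$ exactly when $\chi_x(\alpha)\chi_y(\beta)=Z'_{xy}$. The corresponding block of the adjacency matrix is $\frac12(J+Z'_{xy}\chi_x\chi_y^\top)$. By conditions 2 and 3, these blocks are off-diagonal and do not overlap. Also make each marked cell a clique. By orthogonality of the rows, the resulting adjacency matrix maps
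$$\chi_x\ \longmapsto\ w\sum_yZ'_{xy}\chi_y-\mathbb 1\{x\text{ is marked}\}\,\chi_x. \tag{7}$$
All vertices in a given cell have the same degree, and this degree is at most $9w^2/32+2w\le D$.

**Making the graph regular.** The cells occupy $w^4/16$ vertices, leaving a pool of $\nu_0\ge w^4/2$ vertices. If a cell has degree $D-e$, join all of its vertices to $e$ distinct pool vertices, taking these in cyclic order as we pass through the cells. The values of $e$ sum to at most $w^5/64$. Each pool vertex is therefore joined to at most $w/32$ cells, and has degree at most $w^2/16<D$.

The remaining degree deficits $d_1\ge\dots\ge d_{\nu_0}$ of the pool vertices lie in $[1,D]$. Their sum is even because $D$ is even. By the Erdős–Gallai theorem [13], they are the degrees of a simple graph on the pool provided that, for every $t$,
$$\sum_{r\le t}d_r\le t(t-1)+\sum_{r>t}\min\{d_r,t\}.$$
For $t>D$, the left side is at most $tD\le t(t-1)$. For $t\le D$, it is at most $D^2\le\nu_0-t$. Such a graph therefore exists, and adding it gives a $D$-regular graph with adjacency matrix $A_0$.

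Each $\chi_x$ vanishes on the pool and sums to zero on every cell, so (7) still holds for $A_0$. Let $\phi_a$ be the sum of $\chi_x$ over the six copies $x$ of $a$. These copies lie in distinct cells, so $\phi_a$ has $6w$ entries of each sign. The vectors $\phi_a$ are orthogonal, and summing (7) gives
$$A_0\phi_a=w\sum_bZ_{ba}\phi_b-5w\phi_a-\Lambda_{aa}\phi_a=\sum_bB_{ba}\phi_b .$$
Finally, $t_1$ is marked and $a_k$ is not, so $\phi_{t_1}$ and $\phi_{a_k}$ have disjoint supports. ∎
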